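\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip on Generalized Rings\\ Under the Best Choice of Recipients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source and $n$ nodes on a ring, where a node can call the $f=f(n)$ nearest nodes on each side. Srivastava and Ulukus showed that pushing to uniformly random recipients gives version age $O(\log f+\sqrt{n/f})$. We keep their links and Poisson clocks, and ask how much the source and the nodes can gain by choosing their recipients. For push gossip, no causal policy improves the order, even if it observes the whole network. When $f\to\infty$ and $f=o(n/\log^2 n)$, the least average version age is asymptotic to $\frac{5}{3\sqrt{6e}}\frac{\lambda_e}{\lambda}\sqrt{n/f}$, where $\lambda_e$ is the version rate and $\lambda$ is the clock rate. This is about $4.29$ times smaller than their bound. The lower bound rests on a sharp inequality for partial coverings of the plane by translates of a triangle. It is approached by memoryless networks of bounded degree that the source feeds in round-robin order. If calls carry packets in both directions, the exponent changes. For every $f$, the least age is then $\Theta(1+\sqrt n/f^{3/4})$ among distributed policies with arbitrary memory and messages, and $\Theta(1+\sqrt n/f)$ among all causal policies.
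\end{abstract}

\section{Introduction}
Vehicles on a road and sensors along a perimeter act on data that lose value quickly. Their radios have limited range, so an update must be relayed many times before it reaches everyone. The range and the transmission opportunities are often fixed by hardware and medium access, whereas the recipient of each transmission is left to the protocol. It is therefore useful to know how much freshness this choice can buy.

Freshness is commonly measured by the age of information \cite{kaul}, or by the version age \cite{yates}, which counts the source versions that a node has missed. \cite{yates} shows that uniform gossip has logarithmic version age on the complete graph. \cite{buyukates} proves square-root scaling on the ring, and \cite{grid} obtains $O(n^{1/3})$ on the grid. Srivastava and Ulukus \cite{rings,tradeoff} interpolate between the ring and the complete graph by linking each node to $f$ nodes on each side. They prove the bound $O(\log f+\sqrt{n/f})$, whose explicit leading term is $\sqrt\pi\frac{\lambda_e}{\lambda}\sqrt{n/f}$ for $f=o(n/\log^2n)$. \cite{fpp} identifies age with a first passage time, and its general bound gives $\Omega(\sqrt{n/f})$ for uniform gossip on these rings. That bound does not address other ways of choosing recipients.

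Other protocols have also been studied. \cite{mitra} lets the ages decide which nodes transmit, and \cite{nonpoisson} treats rings with non-Poisson clocks. \cite{pushpull} shows that push-pull gossip has bounded age on a star, but for generalized rings it gives only the bound inherited from push gossip. In rumor spreading, \cite{acan} introduces the string of diamonds, on which asynchronous push-pull is unusually fast. \cite{angel} shows that this example is nearly extremal for memoryless uniform calls.

In this work, we optimize over the choice of recipients on the generalized ring, with the clocks of \cite{rings} unchanged. Theorem~\ref{thm:push} shows that the order found in \cite{rings} is optimal among all causal push policies, for every $f$. It also gives the optimal leading constant, $5/(3\sqrt{6e})\approx0.413$ in place of $\sqrt\pi\approx1.772$, when $f\to\infty$ and $f=o(n/\log^2n)$. Theorem~\ref{thm:pp} gives the optimal order with two-way calls, for every $f$. It is $1+\sqrt n/f^{3/4}$ for distributed policies and $1+\sqrt n/f$ for policies that observe the whole network.

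The push constant comes from plane geometry. During its first $a$ time units, a packet is essentially confined to a triangle in space-time, so the source is trying to cover space-time by translates of a triangle. The best lattice packing and covering densities of a triangle are $2/3$ and $3/2$ \cite{fary}, and non-lattice translates do no better \cite{januszewski,sriamorn1,sriamorn2}. We need the largest covered fraction at every intermediate density. We obtain it by adapting the stair-polygon method used in \cite{sriamorn1,sriamorn2}.

\section{System Model}
The nodes form the ring $\mathbb{Z}_n$, and $d$ denotes distance on the circle $\mathbb{R}/n\mathbb{Z}$. The range is an integer $1\le f\le(n-1)/2$. The source version $N_0(t)$ is a Poisson process of rate $\lambda_e$. The source and each node have a Poisson clock of rate $\lambda$, and all these processes are independent. We scale time so that $\lambda=1$, and versions then appear at the fixed rate $\rho=\lambda_e/\lambda$. Asymptotics refer to $n\to\infty$, implied constants may depend on $\rho$, and logarithms are natural.

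When its clock ticks, the source sends its current version to one node. This packet $p$ has a time stamp $t_p$ and an entry node $x_p$. When a node's clock ticks, it calls one node within distance $f$. It stays idle by calling itself. In \emph{push} mode the caller sends its packet, and in \emph{push-pull} mode the two nodes exchange packets. A node keeps the packet with the latest stamp, and all stamps are initially $0$.

A \emph{policy} chooses the recipients, both for the source and for the nodes. Let $\F_t$ be generated by all the Poisson processes up to time $t$ and an independent random seed. We use three classes, each contained in the preceding one.
\begin{itemize}
\item In a \emph{causal} policy, a choice at time $t$ may depend on all of $\F_t$.
\item In a \emph{distributed} policy, each node $i$ holds a plan, a measurable function $g_i$, and calls $g_i(t)$ if its next tick is at time $t$. The plan may be replaced, in any causal way, only when $i$ is \emph{touched}, i.e., when it calls, is called, or hears from the source. This covers every protocol in which nodes learn only through these events. Memory, message sizes, shared randomness and knowledge of the time are unrestricted.
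\item In a \emph{static} policy, each node draws its recipients independently from a fixed distribution. The source either does the same or cycles through a fixed list.
\end{itemize}
The policy of \cite{rings} is static, with uniform distributions.

Let $A_i(t)$ be $t$ minus the stamp at node $i$. The version age of node $i$ is $X_i(t)=N_0(t)-N_0(t-A_i(t))$. We define
\begin{align}
v&=\liminf_{H\to\infty}\frac1{nH}\sum_i\int_0^H\E X_i(t)\,dt,\\
F(a)&=\limsup_{H\to\infty}\frac1{nH}\sum_i\int_0^H\PP(A_i(t)\le a)\,dt.
\end{align}
Our upper bounds on $v$ also hold with $\limsup$. They use policies that ignore $N_0$, for which $\E X_i(t)=\rho\,\E A_i(t)$.

A \emph{chain} is a sequence of calls, at increasing times, along which a packet can travel. Let $I_p(u)$ consist of $x_p$ and all nodes reached from it by a chain in $(t_p,t_p+u]$.

For a static policy, extend the calls to negative times. Let $T_t(y,i)$ be the least $u$ for which a chain from $y$ to $i$ lies in $[t-u,t]$. These variables are independent of the source, and their law does not depend on $t$. Read backward in time, the calls are still Poisson. Hence, as $u$ grows, the set $\{y:T_t(y,i)\le u\}$ gains each outside node at the total rate of the links from that node into the set. The family $(T_t(y,i))_y$ is thus distributed as the shortest-path distances to $i$, when each directed link has an independent exponential weight with the rate of that link. This is the duality of \cite{fpp}.

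\section{Version Age Under Push Gossip}
We first reduce lower bounds on $v$ to upper bounds on $F$. Some care is needed because a policy may observe $N_0$.

\begin{lemma}\label{lem:basic}
In either mode, every causal policy has $v\ge\rho$ and, for every $b>0$,
\begin{align}
v\ge\rho\int_0^b(1-F(a))\,da-2\sqrt{\rho b}.\label{eq:convert}
\end{align}
If $\E[\,|I_p(u)|\mid\F_{t_p}]\le h(u)$ for all $p$ and $u$, with $h$ deterministic, then
\begin{align}
F(a)\le\frac1n\int_0^a h(u)\,du.\label{eq:volume}
\end{align}
\end{lemma}

\begin{Proof}
Every node misses the versions created since the last tick of the source. Their mean number tends to $\rho$, so $v\ge\rho$. For $t>b$, we have $X_i(t)\ge\rho\min\{A_i(t),b\}-\xi$, where
\begin{align}
\xi=\sup_{0\le u\le b}|N_0(t)-N_0(t-u)-\rho u|.
\end{align}
Doob's inequality gives $\E\xi\le2\sqrt{\rho b}$. Averaging and applying Fatou's lemma proves \eqref{eq:convert}.

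For $t>a$, a node with $A_i(t)\le a$ belongs to $I_p(t-t_p)$ for some $p$ with $t_p\in[t-a,t]$. We sum the sizes of these sets and condition each term on $\F_{t_p}$. Since packets enter at rate $1$, this gives \eqref{eq:volume}.
\end{Proof}

The geometric estimate involves the continuous function
\begin{align}
\Phi(u)=\begin{cases}
u^2,&0\le u\le\sqrt{2/3},\\
1-2(\sqrt{3/2}-u)^2,&\sqrt{2/3}\le u\le\sqrt{3/2},\\
1,&u\ge\sqrt{3/2}.
\end{cases}
\end{align}
On the middle interval we also have $\Phi(u)=u^2-3(u-\sqrt{2/3})^2$. Direct integration gives
\begin{align}
\int_0^\infty(1-\Phi(u))\,du=\frac{14}{9\sqrt6}+\frac1{9\sqrt6}=\frac5{3\sqrt6}.\label{eq:kappa}
\end{align}

\begin{lemma}\label{lem:triangle}
Let $K$ be a triangle of area $|K|$, and let $P$ be a doubly periodic set with $\nu<\infty$ points per unit area. Then $P+K$ covers a fraction $\phi\le\Phi(\sqrt{\nu|K|})$ of the plane.
\end{lemma}

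\begin{Proof}
By affine invariance, take $K$ with vertices $(0,0)$, $(1,0)$, $(0,1)$. Let $Q=[0,\infty)^2$. We order points coordinatewise, with maximum $\vee$ and minimum $\wedge$. Fix a large $L$. List the points $q\in P$ with $q+K\subset[0,L)^2$ as $q_1,\dots,q_M$, in nondecreasing order of coordinate sum. Put $K_j=q_j+K$, and let $U$ be the area of $\bigcup_{j\le M}K_j$.

Append $q_{M+1}=(L,0)$ and $q_{M+2}=(0,L)$. For $j\le M$, define
\begin{align}
S_j=\bigcup_{l>j}\big((q_j\vee q_l)+Q\big),\quad C_j=(q_j+Q)\setminus S_j.
\end{align}
A point belongs to $C_j$ exactly when $j$ is the last index whose quadrant $q_j+Q$ contains it. The cells $C_j$ are therefore disjoint, lie in $[0,L)^2$, and contain all covered points.

A point of $C_j\setminus K_j$ is uncovered. Indeed, for $l>j$ it lies outside $q_l+Q$, and for $l<j$ its coordinate sum exceeds that of $q_l$ by more than $1$. Thus $U=\sum_j|C_j\cap K_j|$, and
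\begin{align}
\sum_j|C_j\setminus K_j|&\le L^2-U,\label{eq:gap}\\
\sum_j|K_j\setminus C_j|&=M/2-U.\label{eq:overlap}
\end{align}

Next, we count corners. We have $q_j\notin S_j$, and $S_j$ has one minimal point on each of the two boundary rays of $q_j+Q$. Let $r_j$ be the number of its other minimal points. Then $S_j$ is a union of $r_j+2$ quadrants, and $C_j$ is a union of $r_j+1$ rectangles with lower left corner $q_j$.

Each of these $r_j$ points is some $q_l$, $j<l\le M$, in the interior of $q_j+Q$. Suppose that $j<j'<l$ and that $q_l$ is interior to both $q_j+Q$ and $q_{j'}+Q$. Then $q_j\vee q_{j'}\in S_j$ lies strictly below $q_l$, so $q_l$ is not minimal in $S_j$. Hence each $q_l$ is counted at most once, and $\sum_jr_j\le M$. In total there are at most $2M$ rectangles and at most $3M$ quadrants.

The rectangles and quadrants of index $j$ cover the hypotenuse of $K_j$, and each meets it in a possibly empty segment. Shrink these segments so that they partition the hypotenuse. Consider one with ends $w,w'$ and horizontal length $\ell$. Up to null sets, the following holds.
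\begin{itemize}
\item If it comes from a rectangle, the triangle with vertices $w,w',w\vee w'$ lies in $C_j\setminus K_j$.
\item If it comes from a quadrant, the triangle with vertices $w,w',w\wedge w'$ lies in $K_j\setminus C_j$.
\end{itemize}
Each such triangle has area $\ell^2/2$, and for fixed $j$ they have disjoint interiors. Over all $j$, the lengths $\ell$ add up to $M$. Applying the Cauchy--Schwarz inequality to each kind, with \eqref{eq:gap} and \eqref{eq:overlap}, yields
\begin{align}
M\le\sqrt{4M(L^2-U)}+\sqrt{6M(M/2-U)}.
\end{align}
Divide by $L\sqrt{2M}$ and let $L\to\infty$. With $u=\sqrt{\nu|K|}$, we obtain
\begin{align}
u\le\sqrt{2(1-\phi)}+\sqrt{3(u^2-\phi)}.
\end{align}
The right side is strictly decreasing in $\phi$. For $\sqrt{2/3}\le u\le\sqrt{3/2}$, it equals $u$ at $\phi=\Phi(u)$, so $\phi\le\Phi(u)$. For other $u$, the claim is the trivial bound $\phi\le\min\{1,u^2\}$.
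\end{Proof}

We now show that pushed packets essentially stay inside cones of speed $ef$, and apply Lemma~\ref{lem:triangle} to these cones.

\begin{lemma}\label{lem:cone}
Every causal push policy satisfies, for all $a>0$,
\begin{align}
F(a)\le\min\Big\{\frac{e^a}{n},\ \Phi\big(a\sqrt{ef/n}\big)+\frac{2a}{n}\Big\}.\label{eq:cone}
\end{align}
\end{lemma}

\begin{Proof}
For $\theta\ge0$, let $Z(u)=\sum_{i\in I_p(u)}e^{\theta d(i,x_p)/f}$. Whoever is called, a tick of $i\in I_p(u)$ raises $Z$ by at most $e^\theta$ times the term of $i$. Other ticks leave $Z$ unchanged. Since $Z(0)=1$ and the clocks have rate $1$, Gr\"onwall's inequality gives
\begin{align}
\E[Z(u)\mid\F_{t_p}]\le\exp(e^\theta u).
\end{align}
Taking $\theta=0$ and using \eqref{eq:volume} proves the first bound. Taking $\theta=1$ shows that the conditional mean number of nodes of $I_p(u)$ farther than $efu$ from $x_p$ is at most $1$.

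Let $V_t$ be the union of the arcs with center $x_p$ and radius $ef(t-t_p)$, over packets with $t_p\in[t-a,t]$. The number of nodes in $V_t$ is at most its length $|V_t|$ plus the number of arcs. Hence, for $t>a$,
\begin{align}
\sum_i\PP(A_i(t)\le a)\le\E|V_t|+2a.
\end{align}
Suppose that $M$ packets enter by time $H$. Repeat their points $(x_p,t_p)$ in the plane with periods $(n,0)$ and $(0,H)$. Apply Lemma~\ref{lem:triangle} to the triangle $\{(x,u):|x|\le efu,\ u\le a\}$, which has area $efa^2$. On every sample path,
\begin{align}
\frac1{nH}\int_0^H|V_t|\,dt\le\Phi\Big(a\sqrt{\frac{efM}{nH}}\Big).
\end{align}
Since $M/H\to1$ almost surely, bounded convergence proves the second bound.
\end{Proof}

Next, we build a sparse network that moves packets at nearly this speed in both directions. We use the following case of Kingman's first-birth theorem \cite{kingman}. Give the edges of the infinite $D$-ary tree, $D\ge2$, independent exponential weights of mean $1$. Let $\beta_k$ be the least weight of a path from the root to depth $k$. Then $\beta_k/k\to c_D$ almost surely, where $c_D\in(0,1)$ solves $Dc_De^{1-c_D}=1$. The means also converge, since $\beta_k$ is at most the weight of one fixed path.

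\begin{lemma}\label{lem:relay}
Fix $0<\epsilon<1$ and put $s=(e-\epsilon)f$. Suppose that $f\to\infty$ and $n/f\to\infty$. For large $n$, there are a static push rule for the nodes and a node $y(x)$ for each point $x$ of the circle such that, for every node $i$,
\begin{align}
\E\Big(T_t(y(x),i)-\frac{d(x,i)}s\Big)^{+}=O\Big(\log f+\sqrt{\frac{d(x,i)}f}\Big).
\end{align}
The implied constant, and the in- and out-degrees of the links used, are bounded in terms of $\epsilon$ alone.
\end{lemma}

\begin{Proof}
We have $c_D\le1/D$ and $Dc_D=e^{c_D-1}$, so $(D+1)c_D\to1/e$. We can therefore fix $D\ge3$ and then $k$ with
\begin{align}
\mu:=(D+1)\frac{\E\beta_k}{k}<\frac1{e-\epsilon}.
\end{align}
Put $W=D^k$ and $B=\lceil n/(f-2W)\rceil$. Split the ring into $B$ blocks, with block $b$ starting at $\lfloor bn/B\rfloor$. Each block has $(1+o(1))f$ nodes, and at most $f-2W$. Arrange each block as a balanced binary tree, directed away from its root, whose leaves include the first $2W$ nodes of the block. Call these $2W$ nodes relays, and label them $(b,\pm,w)$ with $w\in\mathbb{Z}_W$.

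The root of block $b$ also links to $(b,+,0)$ and $(b,-,0)$. Relay $(b,\pm,w)$ links to its own root and, as in a de Bruijn graph, to
\begin{align}
(b\pm1,\pm,Dw+c),\qquad c=0,\dots,D-1.
\end{align}
The relays thus form two lanes, one in each direction. All links have length at most $f$. Each node pushes uniformly over its outgoing links, if it has any. Every link then has rate at least $1/(D+1)$, with equality for links leaving relays.

Let $y(x)$ be the root of the block containing $\lfloor x\rfloor$. The shorter arc from $x$ to $i$ crosses $h\le d(x,i)B/n+2<B$ block boundaries. If $h=0$, we simply descend the tree to $i$. Otherwise, we enter the lane of the appropriate direction.

From any relay, the $D^j$ lane paths of length $j\le k$ end at distinct relays, so they form a $D$-ary tree. We follow the lightest path of length $k$ and repeat from its end, for $\lfloor h/k\rfloor$ legs. The legs examine links leaving disjoint sets of blocks. Their weights are therefore independent copies of $(D+1)\beta_k$, and their sum has mean at most $h\mu$ and variance $O(h)$.

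We finish with fewer than $k$ further lane links, the link to the root, and the tree path to $i$. These links and the entry link have total mean weight $O(\log f)$. Finally, $\mu B/n\le1/s$ for large $n$, so $h\mu\le d(x,i)/s+O(1)$. The claim follows from the Cauchy--Schwarz inequality.
\end{Proof}

Our last ingredient is a simpler construction that works for every range. Its push-pull version is the string of diamonds of \cite{acan,angel}, closed into a ring.

\begin{lemma}\label{lem:hubs}
For every $f$, there is a static push policy with $v\le\rho\log f+O(\sqrt{n/f})$, and a static push-pull policy with $v=O(1+\sqrt n/f^{3/4})$.
\end{lemma}

\begin{Proof}
Let the source choose uniformly among $B$ nodes, called hubs. For any set $S$ of $k$ hubs,
\begin{align}
\E A_i(t)\le\E\max_{y\in S}T_t(y,i)+B/k.\label{eq:hubs}
\end{align}
To see this, go back from time $t-\max_{y\in S}T_t(y,i)$ to the last packet that entered $S$, or to time $0$. For $f<6$, let every node be a hub that calls its clockwise neighbor. Then $k=\lceil\sqrt n\rceil$ gives $O(\sqrt n)$ in both modes.

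For $f\ge6$, split the ring into $B=\lceil n/f\rceil$ nearly equal blocks. Their sizes lie in $[f/2,f]$. The first node of each block is its hub. Let $S$ consist of the hub of $i$ and the $k-1$ preceding hubs.

In push mode, a hub calls the next hub or the second node of its own block, with equal probability. The $r$ other nodes of a block push uniformly among themselves. The mean passage time between two of them is
\begin{align}
\sum_{j=1}^{r-1}\frac{r-j}{r-1}\cdot\frac{r-1}{j(r-j)}\le1+\log f.
\end{align}
Thus \eqref{eq:hubs} is at most $2k+1+\log f+B/k$, and we take $k=\lceil\sqrt B\rceil$.

In push-pull mode, hubs place no calls. Every other node calls its own hub or the next hub, with equal probability. Consecutive hubs are then joined by at least $f/3$ disjoint paths of two links, each link having rate $1/2$. The mean passage time between them is at most
\begin{align}
\int_0^\infty\big[(1+u/2)e^{-u/2}\big]^{f/3}du=O(f^{-1/2}).
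\end{align}
Thus \eqref{eq:hubs} is at most $2+O(k/\sqrt f)+B/k$. Taking $k=\min\{B,\lceil\sqrt B\,f^{1/4}\rceil\}$ completes the proof.
\end{Proof}

We can now prove the first main result.

\begin{theorem}\label{thm:push}
Let $v_{\rm push}$ be the infimum of $v$ over causal push policies, and put
\begin{align}
\psi=\max\Big\{\log n,\ \frac5{3\sqrt{6e}}\sqrt{\frac nf}\Big\}.
\end{align}
For every $f=f(n)$, we have $v_{\rm push}\ge(1-o(1))\rho\psi$ and $v_{\rm push}=O(\psi)$. Moreover,
\begin{align}
v_{\rm push}=(1+o(1))\frac{\lambda_e}{\lambda}\,\psi
\end{align}
in each of the following ranges:
\begin{enumerate}
\item $f\to\infty$ and $f=o(n/\log^2n)$;
\item $f=\omega(n/\log^2n)$.
\end{enumerate}
Static policies achieve these upper bounds. In Range~1, networks of bounded degree come within any fixed factor greater than $1$ of the optimum.
\end{theorem}

\begin{Proof}
\emph{Lower bound.} Insert \eqref{eq:cone} in \eqref{eq:convert}, first with $b=\log n$ and then with $b=\sqrt{3n/(2ef)}$. Using \eqref{eq:kappa}, we get
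\begin{align}
v&\ge\rho(\log n-1)-2\sqrt{\rho\log n},\\
v&\ge\frac{5\rho}{3\sqrt{6e}}\sqrt{\frac nf}-\rho-O\big((n/f)^{1/4}\big).
\end{align}
Hence $v\ge\rho\psi-O(\sqrt\psi)$, uniformly over policies. Lemma~\ref{lem:hubs} gives $v_{\rm push}=O(\psi)$ and settles Range~2.

\emph{Range 1.} Let the nodes follow Lemma~\ref{lem:relay}. Choose an odd integer $m=\sqrt{2n/(3s)}+O(1)$, and note that $\log f=o(m)$. For $j\in\mathbb{Z}_m$, call $y(jn/m)$ gateway $j$. The source sends its $l$th packet to gateway $2l\bmod m$. Each gateway is then served once every $m$ packets, and gateway $j+1$ is served $(m+1)/2$ packets after gateway $j$.

A node $i$ lies between two consecutive points $jn/m$. Let $x$ be the nearer one and $x'$ the other. Put $\tau=d(x,i)/s$ and $\tau'=d(x',i)/s$, so that
\begin{align}
\tau+\tau'=\frac n{ms}=\frac{3m}2+O(1).\label{eq:tau}
\end{align}
Define
\begin{align}
\Delta_t=\max\{0,\,T_t(y(x),i)-\tau,\,T_t(y(x'),i)-\tau'\}.
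\end{align}
Lemma~\ref{lem:relay} gives $\E\Delta_t=O(\log f+\sqrt m)=o(m)$, uniformly in $i$.

Consider an ideal receiver that gets the packets of these two gateways after delays of exactly $\tau$ and $\tau'$. Let $A^\circ$ be its time age, set to $0$ at negative times. At time $t$, node $i$ is at least as up to date as this receiver was at time $t-\Delta_t$. Therefore,
\begin{align}
A_i(t)\le\Delta_t+A^\circ(t-\Delta_t).
\end{align}
The variable $\Delta_t$ is independent of $A^\circ$, and its law does not depend on $t$. Thus the long-run mean of $A_i$ exceeds that of $A^\circ$ by at most $o(m)$.

Cut time at the ideal arrivals from the nearer gateway. A cycle has length $Y+Y'$, where $Y$ is the time the source takes to move from the nearer gateway to the farther one, and $Y'$ is the time it takes to return. These are independent gamma variables with shapes $(m\pm1)/2$, in some order. The packet from the farther gateway lowers the age by $Y$ for a time $(Y'+\tau-\tau')^+$. The integral of $A^\circ$ over a cycle is therefore
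\begin{align}
\tau(Y+Y')+\tfrac12(Y+Y')^2-Y(Y'+\tau-\tau')^+.
\end{align}
By the renewal-reward theorem, Jensen's inequality and \eqref{eq:tau}, the long-run mean of $A^\circ$ is at most
\begin{align}
&\tau+\frac m2-\frac12\Big(\frac m2+\tau-\tau'\Big)^++O(1)\notag\\
&\qquad=\frac m2+\min\Big\{\tau,\frac m2\Big\}+O(1).
\end{align}
As $i$ ranges over the ring, $\tau/m$ is asymptotically uniform on $[0,3/4]$. The minimum therefore averages to $m/3+o(m)$, and
\begin{align}
v\le\Big(\frac56+o(1)\Big)\rho m=\frac{(5+o(1))\rho}{3\sqrt{6(e-\epsilon)}}\sqrt{\frac nf}.
\end{align}
Since $\epsilon$ is arbitrary, the theorem follows.
\end{Proof}

\section{Version Age Under Push-Pull Gossip}
With two-way calls, many nodes can pull from one holder, and Lemma~\ref{lem:cone} fails. For memoryless uniform calls, \cite[Lemma~3.1]{angel} limits the speed by counting paths. That count relies on independence, which is lost when choices depend on earlier calls. We instead use short time windows, as \cite[Section~4]{angel} does for a single diamond. In a short window, the calls near the front are likely all to follow plans made before the window began.

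\begin{lemma}\label{lem:speed}
Every distributed push-pull policy satisfies
\begin{align}
\E[\,|I_p(u)|\mid\F_{t_p}]\le12f+96f^{3/2}u.
\end{align}
\end{lemma}

\begin{Proof}
Put $\delta=1/(8\sqrt f)$, and let $J_k$ be the set of nodes within distance $3fk$ of $x_p$. Let $\sigma_0=t_p$. Let $\sigma_{k+1}$ be the first time at which the reached set contains a node farther than $3fk+2f$ from $x_p$. Since calls have length at most $f$, the reached set lies in $J_k$ at time $\sigma_k$. We claim that, on $\{\sigma_k<\infty\}$,
\begin{align}
\PP(\sigma_{k+1}>\sigma_k+\delta\mid\F_{\sigma_k})\ge1/2.\label{eq:window}
\end{align}

This is trivial if $J_k$ is the whole ring. Otherwise, let $R'$ and $R$ be the sets of nodes within distance $3f$ and $4f$, respectively, of an end of $J_k$. Then $|R|\le18f$. Condition on $\F_{\sigma_k}$, and let $g_j$ denote the plans held at time $\sigma_k$. These plans are now fixed, while the future clocks are independent Poisson processes. Consider two events in the window $(\sigma_k,\sigma_k+\delta]$.

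The event $E_1$ is that a node of $R'$ ticks after being touched earlier in the window. Only the source and calls placed from $R$ can touch $R'$. The mean number of nodes of $R'$ touched in the first $z$ time units is thus at most $(2|R|+1)z$. Each of them ticks at rate $1$, so $\PP(E_1)\le(2|R|+1)\delta^2/2$.

The event $E_2$ is that some $j\in R$ ticks at a time $t$ such that $g_j(t)\ne j$ and node $g_j(t)$ has ticked earlier in the window. Independence of the clocks gives $\PP(E_2)\le|R|\delta^2/2$. Together,
\begin{align}
\PP(E_1\cup E_2)\le28f\delta^2<1/2.
\end{align}

Suppose that $\sigma_{k+1}\le\sigma_k+\delta$. Then a chain in the window leads from $J_k$ to a node farther than $2f$ from $J_k$. Erase its loops and the part before its last visit to $J_k$. At least three calls remain. The first three pass through distinct nodes $i_0,i_1,i_2,i_3\in R'$.

Assume that $E_1$ fails. The first call touches $i_1$, so the second is placed by $i_2$. Likewise, the third is placed by $i_3$, which was untouched until then. Hence $i_3$ follows its old plan when it calls $i_2$, and $i_2$ has already ticked. Thus $E_2$ occurs, which proves \eqref{eq:window}.

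Let $G$ count the indices $k\ge0$ with $\sigma_k\le t_p+u$. At most $1+u/\delta$ of them have $\sigma_{k+1}>\sigma_k+\delta$. Summing \eqref{eq:window} gives $\E[G\mid\F_{t_p}]\le2(1+u/\delta)$. All of $I_p(u)$ lies within distance $3f(G-1)+2f$ of $x_p$, so $|I_p(u)|\le6fG$, and the lemma follows.
\end{Proof}

\begin{theorem}\label{thm:pp}
Let $v_{\rm dist}$ and $v_{\rm causal}$ be the infima of $v$ over distributed and over causal push-pull policies, respectively. Uniformly in $1\le f\le(n-1)/2$,
\begin{align}
v_{\rm dist}=\Theta\Big(1+\frac{\sqrt n}{f^{3/4}}\Big),\quad
v_{\rm causal}=\Theta\Big(1+\frac{\sqrt n}{f}\Big).
\end{align}
The first order is achieved by a static policy.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:basic}, we have $v=\Omega(1+b)$ whenever $b<1$ or $F(b)\le1/2$.

\emph{Distributed policies.} Let $b=\sqrt n/(11f^{3/4})$. If $b\ge1$, then Lemma~\ref{lem:speed} and \eqref{eq:volume} give
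\begin{align}
F(b)\le\frac{12fb+48f^{3/2}b^2}{n}\le\frac{60}{121}.
\end{align}
This proves the lower bound. The upper bound is in Lemma~\ref{lem:hubs}.

\emph{Causal policies.} Let $r$ be the largest distance from $x_p$ to a reached node. A call raises $r$ by at most $f$. It can do so only if the caller's distance from $x_p$ lies in $(r-f,r+f]$, and there are at most $4f$ such nodes. Hence $\E[\,|I_p(u)|\mid\F_{t_p}]\le1+8f^2u$. If $b=\sqrt n/(4f)\ge1$, then \eqref{eq:volume} gives $F(b)\le5/16$. This proves the lower bound.

For the upper bound, let the source choose uniformly, and let each node call a node with the latest stamp within its range. Suppose that a packet enters at one of the $k$ nodes $i-k+1,\dots,i$, and place a marker there. Whenever a node whose clockwise offset from the marker lies in $(f/2,f]$ ticks, it obtains this packet or a later one. We then move the marker to it.

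Moves occur at rate at least $f/2$. After at most $\lceil2k/f\rceil$ moves, the marker has been within range of $i$, which is then served at its next tick. The delivery time is thus stochastically bounded by a variable $\Gamma$ with $\E\Gamma\le4k/f^2+3$. Considering the first such packet in $[t-2u,t-u]$, we get
\begin{align}
\PP(A_i(t)>2u)\le e^{-uk/n}+\PP(\Gamma>u),
\end{align}
where the left side vanishes if $t\le2u$. Integration gives $\E A_i(t)\le2(n/k+4k/f^2+3)$. Taking $k=\min\{n,\lceil f\sqrt n\rceil\}$ completes the proof.
\end{Proof}

\section{Special Cases}
\subsection{Fixed Range}
If $f$ is constant, all three optima are $\Theta(\sqrt n)$. Neither two-way calls nor knowledge of the whole network improves the order found in \cite{buyukates,rings}.

\subsection{Polynomial Range, $f=n^\alpha$}
For fixed $0<\alpha<1$, we have
\begin{align}
v_{\rm push}&\sim\frac{5}{3\sqrt{6e}}\frac{\lambda_e}{\lambda}\,n^{\frac12-\frac\alpha2},\\
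v_{\rm dist}&=\Theta\big(1+n^{\frac12-\frac{3\alpha}4}\big),\\
v_{\rm causal}&=\Theta\big(1+n^{\frac12-\alpha}\big).
\end{align}
\cite{rings} observes that range $n^{1/3}$ matches the $O(n^{1/3})$ age of the grid. Every push policy needs a range of at least this order to do so. For distributed push-pull gossip, the required order is $n^{2/9}$.

\subsection{Range Needed for Logarithmic Age}
Push gossip can achieve age $O(\log n)$ if and only if $f=\Omega(n/\log^2n)$. The sufficient condition of \cite{rings} is thus necessary for every causal policy. Distributed push-pull gossip can achieve age $O(\log n)$ if and only if $f=\Omega(n^{2/3}/\log^{4/3}n)$, and bounded age if and only if $f=\Omega(n^{2/3})$.

\section{Observations and Remarks}
\begin{remark}
Lemma~\ref{lem:triangle} is sharp at every density. In the coordinates of its proof, take the lattice generated by $(h,h)$ and $(2h,-h)$. Its cells are L-shaped unions of three squares of side $h$, and $u^2=1/(6h^2)$. The triangles pack for $h\ge1/2$ and cover for $h\le1/3$. In between, the uncovered fraction is $(3h-1)^2/(3h^2)=1-\Phi(u)$. Counting area alone would give $2/3$ in place of \eqref{eq:kappa}, which would not match the construction.
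\end{remark}

\begin{remark}
In Range~1, all asymptotically optimal push policies have the same limiting age distribution: $F(u\sqrt{n/(ef)})\to\Phi(u)$ for every $u>0$. Indeed, \eqref{eq:cone} bounds the left side by $\Phi(u)+o(1)$, and \eqref{eq:convert} forces the integral of the difference over $[0,\sqrt{3/2}]$ to vanish. Monotonicity of $F$ and continuity of $\Phi$ then give pointwise convergence. These policies therefore also minimize every quantile of the time age, to leading order.
\end{remark}

\begin{remark}
The exponent $3/4$ needs both two-way calls and non-uniform recipients. Under uniform recipients, two-way calls only double the link rates, which at most halves the passage times. The gain also has a cost. A hub in Lemma~\ref{lem:hubs} answers $\Theta(f)$ calls per unit time, although no node places calls at a rate above $1$.
\end{remark}

\begin{remark}
We have not determined the leading push constant for bounded $f$ or for $f=\Theta(n/\log^2n)$, nor the constants in Theorem~\ref{thm:pp}. Our lower bounds assume fixed, independent Poisson clocks. They do not cover schemes that reassign transmission opportunities among the nodes, such as those of \cite{mitra}.
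\end{remark}

\section{Conclusion}
We determined how far the choice of recipients can lower the version age on a generalized ring with Poisson clocks. For push gossip, the order obtained in \cite{rings} cannot be improved, and the best leading constant is $5/(3\sqrt{6e})$ when $f\to\infty$ and $f=o(n/\log^2n)$. With two-way calls, the optimal order is $1+\sqrt n/f^{3/4}$ for distributed policies and $1+\sqrt n/f$ for causal policies.

\end{document}
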